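\documentclass[letterpaper,10pt,journal,twocolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage[noadjust]{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\sr}{^\star}
\newcommand{\T}{^\top}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\linspan}{span}
\allowdisplaybreaks

\title{\LARGE\bf Network-Independent Tuning and Robustness in Distributed Consensus Optimization with Nonconvex Local Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
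When only the sum of the local costs is strongly convex, the stability theory of the Wang-Elia algorithm requires a stepsize tuned to the network. We determine when this tuning can be avoided, for a scalar decision variable and identical, diffusively coupled agents on undirected networks. A continuous update rule is called scalable on a family of networks if it converges globally to stable optimal equilibria and has one bound, valid on the whole family, for its $\ell_2$-gain from gradient errors. For Lipschitz gradients and a condition number of at least ten, we prove that a scalable rule exists if and only if the spectral gaps of the family are bounded away from zero. The obstruction disappears if the second derivatives are $M$-Lipschitz and the minimizer has modulus at most $R$, with $M$ and $R$ known. A fixed cascade of Wang-Elia blocks is then scalable on all connected networks, and exponentially input-to-state stable on each. For large $MR/\mu$, where $\mu$ is the convexity parameter, it uses $O(\log(MR/\mu))$ gradient evaluations per iteration. Under the same bound on the condition number, this order is optimal on every family without a uniform gap.
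\end{abstract}

\section{Introduction}

\subsection{Problem Overview and Literature Review}
A set $\cN=\{1,\dots,N\}$ of $N\ge2$ agents, linked by a connected undirected graph, has to compute the solution $\theta\sr$ of\footnote{Vector decision variables are treated in Section~\ref{sec.vector}.}
\begin{equation}\label{e.problem}
\min_{\theta\in\R}\ F(\theta):=\frac1N\sum_{i\in\cN}f_i(\theta),
\end{equation}
where only agent $i$ can evaluate the gradient $f_i'$. Let $K$ be a weighted Laplacian of the graph, and let $\Phi(x):=(f_1'(x_1),\dots,f_N'(x_N))$. The algorithm of Wang and Elia~\cite{WE}, with gradient errors $w$, is
\begin{equation}\label{s.WE}
\begin{aligned}
x^+&=(I-K)x-Kz-\gamma(\Phi(x)+w),\\
z^+&=z+Kx.
\end{aligned}
\end{equation}
Bin, Notarnicola and Parisini~\cite{BNP} proved that \eqref{s.WE} is exponentially input-to-state stable (ISS) relative to its optimal equilibria. They need Lipschitz gradients and strong convexity of $F$, but no convexity of the individual $f_i$. Their proof separates two time scales: $\gamma$ is taken so small that optimization is slower than consensus. The admissible values of $\gamma$ therefore depend on the whole network, and the guarantee may be lost when the network grows. This raises the question of whether the separation is needed by the proof, by the algorithm, or by the problem.

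For convex local costs, stepsizes can be chosen independently of the network~\cite{NIDS}, and passivity gives convergence in continuous time~\cite{Hatanaka}. For nonconvex local costs with a convex sum, the analyses in~\cite{Tian,Mudag,LAL} use gains, or numbers of consensus rounds, that depend on the network. Adaptive gains give convergence without knowledge of the connectivity~\cite{LiDing}, but that result does not bound the sensitivity to errors uniformly over networks.

Known limitations concern different questions. The bounds in~\cite{Scaman,YK} count the communication rounds of algorithms that may be tuned to the network, and~\cite{SVL} rules out single-state linear algorithms. Performance bounds that do not depend on the network size are studied in~\cite{Bamieh,BK}. Closest in spirit is~\cite{Tegling}, where high-order linear consensus is shown to lose stability as the spectral gap vanishes.

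\subsection{Contribution}
We consider all continuous rules in which identical agents interact through diffusive coupling, with any finite memory and any number $q$ of gradient evaluations per iteration. We ask for one rule that converges to stable optimal equilibria, with one bound on the $\ell_2$-gain from gradient errors, throughout a family of networks. The negative statements in items 1 and 3 assume a condition number of at least ten.
\begin{enumerate}
\item Under the assumptions of~\cite{BNP}, such a rule exists if and only if the family has a uniform spectral gap (Theorem~\ref{thm.iff}).
\item If the $f_i''$ are $M$-Lipschitz and $|\theta\sr|\le R$, an explicit rule works on all connected networks. It is exponentially ISS on each of them, at a rate that does not depend on the costs (Theorem~\ref{thm.cascade}).
\item In the latter setting, on every family without a uniform gap, the least possible $q$ has order $\log(MR/\mu)$ when this quantity is large. Here $\mu$ is the convexity parameter of $F$ (Theorem~\ref{thm.lower}).
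\end{enumerate}
We also show that smooth rules that evaluate one gradient, at the current estimate, lose even stability when the gap is small and the condition number exceeds two (Theorem~\ref{thm.one}).

Several ingredients come from earlier work. Our blocks are proportional-integral average estimators~\cite{FYL,WE}, and the last two form a chord variant of Newton-Raphson consensus~\cite{NRC}. The hard costs use nested intervals, as in oracle complexity~\cite{NY}. Linearization was used for lower bounds on averaging in~\cite{OT}.

\subsection{Notation}
The Euclidean norm is $|\cdot|$, the distance to a set $\cA$ is $|\cdot|_\cA$, and $\sat_r$ is the projection onto $[-r,r]$. For $v\in\R^N$, we set $v_{\rm m}:=\one\T v/N$ and $v_\perp:=v-\one v_{\rm m}$. For a sequence $v$, we write $v^t$ for its value at time $t$, $v^+$ for its shift, and $|v|_t:=\max_{0\le j\le t}|v^j|$, with $|v|_{-1}:=0$. For $\rho\in(0,1]$,
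\[
\|v\|_{\rho,T}^2:=\sum_{t=0}^T\rho^{2(T-t)}|v^t|^2,\qquad \|v\|_T:=\|v\|_{1,T}.
\]
By Parseval's identity, a causal linear time-invariant system with poles in $|\zeta|<\rho$ and zero initial state has a gain, in $\|\cdot\|_{\rho,T}$, of at most the maximum norm of its transfer function on $|\zeta|=\rho$.

\section{Network-Independent Algorithms}

\subsection{Perturbed Local Rules}
We identify a network with its Laplacian $K$. Thus $K_{ij}=-a_{ij}$ for $i\ne j$ and $K_{ii}=\sum_{j\ne i}a_{ij}$, where $a_{ij}>0$ on edges and $a_{ij}=0$ otherwise. As in~\cite{BNP}, every network is assumed to satisfy
\begin{equation}\label{e.K}
K=K\T,\quad \ker K=\linspan\one,\quad \sigma(K)\subset[0,1),
\end{equation}
where $\sigma(K)$ is the spectrum. The \emph{gap} $\lambda_K$ is the smallest positive eigenvalue. Since $I-K$ is symmetric and stochastic, Cheeger's inequality~\cite{SJ} provides a set $\cS\subset\cN$, with indicator $\one_\cS$, such that
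\begin{equation}\label{e.cheeger}
0<|\cS|\le N/2,\qquad \one_\cS\T K\one_\cS\le\sqrt{2\lambda_K}\,|\cS|.
\end{equation}
Here $\one_\cS\T K\one_\cS$ is the total weight of the edges leaving $\cS$.

A \emph{rule with $q$ evaluations} is a system
\begin{equation}\label{s.rule}
\begin{aligned}
\eta_i&=\textstyle\sum_{j\ne i}a_{ij}\,\psi(s_i,s_j),\\
g_{i,\nu}&=f_i'\big(P_\nu(s_i,\eta_i,g_{i,1},\dots,g_{i,\nu-1})\big)+w_{i,\nu},\\
s_i^+&=\Psi(s_i,\eta_i,g_i),\qquad x_i=X(s_i),
\end{aligned}
\end{equation}
with $\nu=1,\dots,q$. The vector $s_i$ is the finite-dimensional state of agent $i$, $x_i$ is its estimate, and $w_i\in\R^q$ collects its gradient errors. The maps $\psi,P_\nu,\Psi,X$ are continuous, and $\psi(s,s)=0$ for all $s$. They are the same for all agents and all networks, but may depend on the constants in the assumptions below.

The \emph{isolated agent} is a single copy of \eqref{s.rule} with $\eta_i=0$. If all agents have the same cost, initial state and errors, each of them evolves as the isolated agent.

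Given a solution, let $x^\circ$ denote the estimates obtained from the same initial state with $w=0$. We measure robustness by the inequality
\begin{equation}\label{e.gain}
\|x-x^\circ\|_T\le\Gamma\|w\|_T\qquad\text{for all }T\in\N.
\end{equation}

\begin{definition}
A rule is \emph{scalable} on a family $\cK$ of networks, for a class of costs, if there exists $\Gamma$ such that, for all $K\in\cK$ and all costs in the class:
\begin{itemize}
\item[(S1)] for $w=0$, every solution converges to a Lyapunov stable equilibrium at which $x=\one\theta\sr$;
\item[(S2)] every solution starting at an equilibrium satisfies \eqref{e.gain}.
\end{itemize}
\end{definition}
Equilibria always refer to the unperturbed system. The speed of convergence in (S1) may depend on the network in any way.

\subsection{Standing Assumptions}
Fix $0<\mu\le\ell$, and let $\kappa:=\ell/\mu$ be the condition number. The first two assumptions are those of~\cite{BNP}, with named constants.

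\begin{assumption}\label{a.lip}
Each $f_i$ is differentiable and $f_i'$ is $\ell$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a.conv}
The function $F$ is $\mu$-strongly convex.
\end{assumption}

The third involves constants $M\ge0$ and $R>0$, and is used only where stated.

\begin{assumption}\label{a.hess}
Each $f_i''$ exists and is $M$-Lipschitz, and $|\theta\sr|\le R$.
\end{assumption}

\subsection{The Cascaded Wang-Elia Algorithm}
Let $r_k:=2^{-k}R$. Let $n\ge0$ be the least integer with $12Mr_n\le\mu$, and set $r:=r_n$. The algorithm consists of the $n+2$ blocks
\begin{equation}\label{s.block}
\begin{aligned}
y_k^+&=u_k-K(y_k+z_k)+d_k^y,\\
z_k^+&=z_k+Ky_k+d_k^z,\qquad k=0,\dots,n+1,
\end{aligned}
\end{equation}
where $y_k,z_k\in\R^N$, and $d=(d_k^y,d_k^z)_k$ is a state perturbation. Each block is \eqref{s.WE} with $\gamma=1$, applied to the costs $\frac12(\theta-u_{k,i})^2$.

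Agent $i$ computes its inputs from its own components of $y_0,\dots,y_{n+1}$. Omitting the index $i$ on all variables, it sets $p_0:=0$ and
\begin{subequations}\label{s.local}
\begin{align}
p_{k+1}&=p_k-\sat_{r_{k+1}}(y_k/\mu),\quad k<n,\label{s.bisect}\\
\xi&=-\sat_1\big(y_{n+1}/\max\{y_n,\mu r\}\big),\label{s.xi}\\
x&=p_n+r\xi,\\
u_k&=f_i'(p_k),\quad k<n,\\
u_n&=\big(f_i'(p_n+r)-f_i'(p_n-r)\big)/2,\\
u_{n+1}&=f_i'(x)-u_n\xi.
\end{align}
\end{subequations}
Each of the $n+3$ gradient values is corrupted by one component of $w_i$. For $d=0$, \eqref{s.block}--\eqref{s.local} is a rule with $q=n+3$ and $\psi(s,s')=s-s'$. We write $s=(y_k,z_k)_k$ for its aggregate state.

The first $n$ blocks run all the steps of a bisection simultaneously. Block $n$ estimates the curvature of $F$ on the final interval, and block $n+1$ removes the remaining error. The last block is the only one whose input depends on its own output.

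\subsection{The Optimal Steady-State Locus}
\begin{lemma}\label{lem.eq}
Under Assumptions~\ref{a.lip}--\ref{a.hess}, there are scalars $y_k\sr$ with the following property. If $y_k=\one y_k\sr$ for all $k$ and $w=0$, then $x=\one\theta\sr$, and the resulting inputs $u_k\sr$ have averages $y_k\sr$.
\end{lemma}
\begin{IEEEproof}
Set $p_0\sr=0$. For $k<n$, set $y_k\sr:=F'(p_k\sr)$ and define $p_{k+1}\sr$ by \eqref{s.bisect}. We claim that $|p_k\sr-\theta\sr|\le r_k$. This holds for $k=0$. If $e:=p_k\sr-\theta\sr\in[0,r_k]$, then $y_k\sr/\mu\ge e$. Hence $p_k\sr-p_{k+1}\sr$ lies between $\min\{e,r_{k+1}\}$ and $r_{k+1}$, which proves the claim for $k+1$. The case $e<0$ is symmetric.

Thus $\xi\sr:=(\theta\sr-p_n\sr)/r\in[-1,1]$. Set
\[
y_n\sr:=\tfrac12\big(F'(p_n\sr+r)-F'(p_n\sr-r)\big)\ge\mu r
\]
and $y_{n+1}\sr:=-y_n\sr\xi\sr$. Then \eqref{s.xi} gives $\xi=\xi\sr$, so $x=\one\theta\sr$. The averages have the stated values, the last one because $F'(\theta\sr)=0$.
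\end{IEEEproof}

By \eqref{e.K} and Lemma~\ref{lem.eq},
\[
\cA\sr:=\{s\mid y_k=\one y_k\sr,\ Kz_k=u_k\sr-\one y_k\sr\ \text{for all }k\}
\]
is a nonempty affine set of equilibria at which $x=\one\theta\sr$.

\subsection{Main Results and Discussion}
\begin{theorem}\label{thm.cascade}
Suppose that Assumptions~\ref{a.lip}--\ref{a.hess} hold. For every network $K$ there is $\alpha$, depending only on $K$, $\kappa$ and $n$, such that every solution of \eqref{s.block}--\eqref{s.local} satisfies
\begin{equation}\label{e.iss}
|s^t|_{\cA\sr}\le\alpha\big(\rho_K^t|s^0|_{\cA\sr}+|w|_{t-1}+|d|_{t-1}\big)
\end{equation}
for all $t\in\N$, where $\rho_K:=1-\lambda_K^2/4$. If $d=0$, then \eqref{e.gain} holds from every initial state with $\Gamma=(25\kappa)^{n+2}/\mu$. In particular, the rule is scalable on the family of all networks.
\end{theorem}

\begin{theorem}\label{thm.lower}
Let $\kappa\ge10$, $M>0$ and $\inf_{K\in\cK}\lambda_K=0$. Consider the class of costs satisfying Assumptions~\ref{a.lip}--\ref{a.hess}, and set
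\[
L:=\big\lfloor\log_{12}\big(3MR/(8\mu)\big)\big\rfloor.
\]
\begin{itemize}
\item[(a)] Every rule that is scalable on $\cK$ has $q\ge L$.
\item[(b)] Allow the maps in \eqref{s.rule} and the state dimension to depend on time, and let all agents start at one fixed state. Suppose that, for all $K\in\cK$ and all costs in the class, $x^\circ$ converges to $\one\theta\sr$ and \eqref{e.gain} holds with the same $\Gamma$. Then $(10\mu\Gamma)^2q\ge L$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm.iff}
Let $\kappa\ge10$, and consider the class of costs satisfying Assumptions~\ref{a.lip} and~\ref{a.conv}. A scalable rule on $\cK$ exists if and only if $\inf_{K\in\cK}\lambda_K>0$.
\end{theorem}

Theorem~\ref{thm.cascade} is proved in Section~\ref{sec.stab}, and the other two in Section~\ref{sec.lower}. For $\kappa\ge10$ and $MR\ge\mu$, they show that the least number $q\sr$ of evaluations of a scalable rule satisfies
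\[
\log_{12}\frac{MR}{\mu}-2<q\sr<\log_2\frac{MR}{\mu}+8
\]
on every family without a uniform gap. For quadratic costs with $|\theta\sr|\le R$, three evaluations and six scalar states per agent suffice.

The lower bound has a simple interpretation. A poorly connected group of agents behaves like an isolated agent for a long time, and its cost may have two wells. A brief gradient error can move the group into the wrong well. To leave it without help from the rest of the network, the group must be sampling the gradient at a distance comparable to that between the wells. Since this distance can be anything from about $\mu/M$ to $R$, logarithmically many scales must be sampled, even at the equilibrium.

The scope of the results should be kept in mind. The network-independent quantities in Theorem~\ref{thm.cascade} are the rule and the gain $\Gamma$. The constants $\alpha$ and $\rho_K$ depend on the network, and our value of $\Gamma$ is large. As in~\cite{BNP}, the averages of the $z_k$ may drift under $d$ without affecting the estimates. Finally, the lower bounds do not cover agents with identifiers or a leader, which could estimate the network size and tune their gains accordingly.

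\section{Connections with Single-Gradient Algorithms}
Standard algorithms evaluate one gradient, at the current estimate. For them a small gap destroys stability, and quadratic costs suffice to show it.

\begin{theorem}\label{thm.one}
Let $\kappa>2$. Consider a continuously differentiable rule with $q=1$ and $P_1=X$. Let $\bar s$ satisfy $\Psi(\bar s,0,0)=\bar s$ and $X(\bar s)=0$. Suppose that there are $c>0$ and $\varrho\in(0,1)$ such that, for all small $|b|$, the unperturbed isolated agent with cost $\frac\ell2(\theta-b)^2$ and initial state $\bar s$ satisfies $|x^t-b|\le c\varrho^t|b|$.

Then there is $\lambda_0>0$ such that every network with $\lambda_K<\lambda_0$ admits costs $f_i(\theta)=h_i\theta^2/2$, satisfying Assumptions~\ref{a.lip} and~\ref{a.conv}, for which the Jacobian at the optimal equilibrium $\one\otimes\bar s$ has an eigenvalue of modulus greater than one.
\end{theorem}
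\begin{IEEEproof}
Let $B:=\partial_g\Psi(\bar s,0,0)$ and $C:=\partial X(\bar s)$. Since $\psi$ vanishes on the diagonal, the Jacobian for $h_i\equiv\ell$ has the form $J_0=I\otimes A+K\otimes E$, with $A$ and $E$ independent of $K$. If $J_0$ has spectral radius greater than one, we are done. Assume therefore that $A+\lambda E$ has spectral radius at most one for all $\lambda\in\sigma(K)$, including $\lambda=0$. For real $\zeta>1$, set
\[
G(\zeta,\lambda):=C(\zeta I-A-\lambda E)^{-1}B.
\]

Differentiating the isolated trajectory at $b=0$ gives $|1+\ell\sum_{j<t}CA^jB|\le c\varrho^t$. By Abel's theorem, $G(\zeta,0)\to-1/\ell$ as $\zeta\downarrow1$. Since $\tau:=2(\ell-\mu)>\ell$, we can fix $\zeta_0>1$, independently of $K$, with $1+\tau G(\zeta_0,0)<0$. For $\lambda\in\sigma(K)$,
\[
|\det(\zeta_0I-A-\lambda E)|\ge(\zeta_0-1)^{\dim\bar s}.
\]
Cramer's rule and the resolvent identity then give $|G(\zeta_0,\lambda)-G(\zeta_0,0)|\le c_1\lambda$, with $c_1$ independent of $K$.

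Take $\cS$ as in \eqref{e.cheeger}. Set $h_i=2\mu-\ell$ on $\cS$ and $h_i=\ell$ elsewhere, so that the average of the $h_i$ is at least $\mu$. The corresponding Jacobian $J_1$ satisfies
\[
\det(\zeta I-J_1)=\det(\zeta I-J_0)\det\Delta(\zeta),
\]
where $\Delta(\zeta)$ is the principal submatrix of $I+\tau G(\zeta,K)$ indexed by $\cS$. This matrix is real symmetric and continuous in $\zeta>1$, and it tends to $I$ as $\zeta\to\infty$. By \eqref{e.cheeger},
\[
\one\T\Delta(\zeta_0)\one\le|\cS|\big(1+\tau G(\zeta_0,0)+\tau c_1\sqrt{2\lambda_K}\big),
\]
which is negative for small $\lambda_K$. The least eigenvalue of $\Delta(\zeta)$ thus vanishes at some $\zeta>\zeta_0$, and this $\zeta$ is an eigenvalue of $J_1$.
\end{IEEEproof}

Theorem~\ref{thm.one} applies to \eqref{s.WE} for every fixed $\gamma\in(0,2/\ell)$. For the same stepsizes, it applies to Gradient Tracking, written as
\begin{align*}
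v^+&=(I-K)v+\Phi(x)-\bar g,\qquad \bar g^+=\Phi(x),\\
x^+&=(I-K)x-\gamma v^+.
\end{align*}
The initialization constraint $\one\T(v-\bar g)=0$ does not remove the unstable mode. Indeed, this quantity is conserved, so it vanishes on every eigenvector whose eigenvalue differs from one.

\section{Stability Analysis}\label{sec.stab}
To prove Theorem~\ref{thm.cascade}, we study the blocks, then the local maps, and finally their interconnection. We compare an arbitrary solution with an unperturbed one, marked by $\circ$, whose initial state may be different. A tilde denotes their difference.

\subsection{The Averaging Blocks}
\begin{lemma}\label{lem.block}
There is $c_K$, depending only on $K$, such that for all $k$, $T$ and $\rho\in\{\rho_K,1\}$,
\begin{align}
\|\tilde y_k\|_{\rho,T}&\le6\|\tilde u_k\|_{\rho,T}+e,\label{e.block1}\\
\|(\tilde y_k,\tilde z_{k\perp})\|_{\rho,T}&\le c_K\|\tilde u_k\|_{\rho,T}+e,\label{e.block2}
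\end{align}
where $e:=c_K(\rho^T|\tilde s^0|+\|d\|_{\rho,T})$.
\end{lemma}
\begin{IEEEproof}
Diagonalize $K$ orthogonally. For the eigenvalue zero, the $z$-component is decoupled and we discard it. The transfer function from $u$ to $y$ is then $1/\zeta$. For an eigenvalue $\lambda>0$, it is $(\zeta-1)/\pi(\zeta)$, where
\[
\pi(\zeta):=(\zeta+\lambda)(\zeta-1)+\lambda^2
\]
is the characteristic polynomial. We have $\pi(-1/3)=(\lambda-2/3)^2$, $\pi(0)<0$ and $\pi(1)=\lambda^2$. Hence its roots satisfy $\zeta_-\in[-1/3,0)$, $\zeta_+\in(0,1)$ and
\[
1-\zeta_+=\frac{\lambda^2}{1-\zeta_-}\ge\frac34\lambda^2\ge3(1-\rho_K).
\]
For $|\zeta|=\rho\ge\rho_K>3/4$, it follows that $|\zeta-\zeta_+|\ge\frac23(1-\zeta_+)$ and $|\zeta-\zeta_-|\ge5/12$. Therefore
\[
\Big|\frac{\zeta-1}{\pi(\zeta)}\Big|\le\Big(1+\frac{1-\zeta_+}{|\zeta-\zeta_+|}\Big)\frac1{|\zeta-\zeta_-|}\le6.
\]
The linear system with state $(\tilde y_k,\tilde z_{k\perp})$ has spectral radius less than $\rho_K$. Superposition now gives both claims.
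\end{IEEEproof}

\subsection{The Local Maps}
\begin{lemma}\label{lem.local}
At every agent and every time, for $k=0,\dots,n+1$,
\begin{align}
|\tilde u_k|&\le2\kappa\sum_{j<k}|\tilde y_j|+\frac1{12}|\tilde y_k|+2|w|,\label{e.local1}\\
|\tilde x|&\le\frac1\mu\sum_{j\le n+1}|\tilde y_j|.\label{e.local2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Saturations are nonexpansive, so $|\tilde p_k|\le\mu^{-1}\sum_{j<k}|\tilde y_j|$. For $k\le n$, we have $|\tilde u_k|\le\ell|\tilde p_k|+|w|$, which gives \eqref{e.local1}.

The map \eqref{s.xi} is $1/(\mu r)$-Lipschitz in each argument. This is clear for $y_{n+1}$. Its derivative in $y_n$ is nonzero only where $y_n>\mu r$ and $|y_{n+1}|\le y_n$, and there it has modulus $|y_{n+1}|/y_n^2\le1/(\mu r)$. Hence
\begin{equation}\label{e.xi}
r|\tilde\xi|\le(|\tilde y_n|+|\tilde y_{n+1}|)/\mu,
\end{equation}
and \eqref{e.local2} follows. Finally,
\begin{align*}
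|\tilde u_{n+1}|\le{}&|f_i'(p_n+r\xi)-f_i'(p_n^\circ+r\xi)|+|w|+|\tilde u_n\xi|\\
&+|f_i'(p_n^\circ+r\xi)-f_i'(p_n^\circ+r\xi^\circ)-u_n^\circ\tilde\xi|.
\end{align*}
The first line is at most $2\ell|\tilde p_n|+2|w|$. The number $u_n^\circ/r$ is the mean of $f_i''$ over $[p_n^\circ-r,p_n^\circ+r]$. By Assumption~\ref{a.hess}, it differs from $f_i''$ by at most $Mr$ on that interval. The second line is thus at most $Mr^2|\tilde\xi|$. Using \eqref{e.xi} and $Mr\le\mu/12$, we obtain \eqref{e.local1} for $k=n+1$.
\end{IEEEproof}

\subsection{The Interconnection}\label{sec.inter}
Write $\|\cdot\|$ for $\|\cdot\|_{\rho,T}$, and let $Y_k:=\sum_{j<k}\|\tilde y_j\|$. By \eqref{e.block1}, \eqref{e.local1} and Minkowski's inequality,
\[
\|\tilde y_k\|\le12\kappa Y_k+\tfrac12\|\tilde y_k\|+12\|w\|+e.
\]
With $W:=\|w\|+e$, this implies $Y_{k+1}+W\le25\kappa(Y_k+W)$. Since $Y_0=0$,
\begin{equation}\label{e.Y}
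Y_{n+2}\le(25\kappa)^{n+2}(\|w\|+e).
\end{equation}

Take $\rho=1$, $d=0$ and equal initial states. Then $e=0$, and \eqref{e.local2} and \eqref{e.Y} give \eqref{e.gain} with the stated $\Gamma$.

Next, take $\rho=\rho_K$, and let the unperturbed solution be the point of $\cA\sr$ nearest to $s^0$. Then $|\tilde s^0|=|s^0|_{\cA\sr}$ and $|s|_{\cA\sr}^2=\sum_k|(\tilde y_k,\tilde z_{k\perp})|^2$. By \eqref{e.block2}, \eqref{e.local1} and \eqref{e.Y},
\[
|s^T|_{\cA\sr}\le\alpha'\big(\rho_K^T|s^0|_{\cA\sr}+\|w\|+\|d\|\big),
\]
with $\alpha'$ depending only on $K,\kappa,n$. The perturbations at time $T$ do not affect $s^T$, so we may set them to zero. Then $\|w\|\le(1-\rho_K^2)^{-1/2}|w|_{T-1}$, and likewise for $d$. This proves \eqref{e.iss}.

Without perturbations, the averages of the $z_k$ are constant. Hence \eqref{e.iss} implies that every solution converges to a point of $\cA\sr$, and that each such point is Lyapunov stable. This is (S1).\hfill\IEEEQED

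\subsection{Vector Decision Variables}\label{sec.vector}
Let $\theta\in\R^m$, with Hessians that are $M$-Lipschitz in the operator norm. Theorem~\ref{thm.cascade} remains valid for the following variant, with the same $\rho_K$. The constants $\alpha$ and $\Gamma$ now depend on $\mu,\ell,M,R,m$, and $\Gamma$ is still independent of the network.

Take $r:=\min\{R,\mu/(48\sqrt mM)\}$ and $n:=\lceil\kappa\ln(R/r)\rceil$, and replace \eqref{s.bisect} by $p_{k+1}=p_k-y_k/\ell$. Let $u_n$ be the matrix of the forward difference quotients of $\nabla f_i$ at $p_n$, with step $r$ along the $m$ axes. Let $H$ be the Frobenius projection of $y_n$ onto the convex set $\cH:=\{Z\mid Z+Z\T\succeq\mu I\}$. With $\Pi$ the projection onto the ball of radius $r$, set
\begin{gather*}
v=-\Pi(H^{-1}y_{n+1}),\qquad x=p_n+v,\\
u_{n+1}=\nabla f_i(x)-u_nv.
\end{gather*}
This uses $n+m+2$ gradient evaluations.

At steady state, $|p_n\sr-\theta\sr|\le(1-1/\kappa)^nR\le r$. Without errors, $u_n$ differs from $\nabla^2f_i$ by at most $(1+\sqrt m/2)Mr\le\mu/24$ on the ball of radius $r$ about $p_n$. Hence $y_n\sr\in\cH$, and Lemma~\ref{lem.eq} holds with $y_{n+1}\sr=-y_n\sr(\theta\sr-p_n\sr)$.

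Matrices in $\cH$ have inverses of norm at most $2/\mu$. The derivative of $\Pi$ at a point $a$ has norm at most $\min\{1,r/|a|\}$. Thus $v$ is $2/\mu$-Lipschitz in $y_{n+1}$ and $2r/\mu$-Lipschitz in $y_n$. The proof of Lemma~\ref{lem.local} therefore gives the same coefficient $(\mu/24)(2/\mu)=1/12$, and other coefficients that do not depend on the network. Section~\ref{sec.inter} applies with these coefficients.

\section{Analysis of the Lower Bounds}\label{sec.lower}
We first prove Theorem~\ref{thm.lower}, for which we may assume $L\ge1$. In Sections~\ref{sec.tree}--\ref{sec.tv}, costs are specified by their gradients.

\subsection{A Tree of Costs}\label{sec.tree}
Let $\chi$ equal $0$ on $(-\infty,0]$, $2u^2$ on $[0,\frac12]$, $1-2(1-u)^2$ on $[\frac12,1]$, and $1$ on $[1,\infty)$. Then $0\le\chi'\le2$, and $\chi'$ is $4$-Lipschitz. The bump $\phi(u):=\chi((6-|u|)/4)$ equals one on $[-2,2]$ and vanishes outside $(-6,6)$. Moreover, $|\phi'|\le\frac12$, and $\phi'$ is $\frac14$-Lipschitz.

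Let $\delta_k:=6R/12^k$, so that $\delta_L\ge16\mu/M$. For a word $\omega\in\{-1,1\}^L$ and $k=0,\dots,L$, define
\[
c_k:=\sum_{j=1}^k\omega_j\delta_j,\qquad I_k:=[c_k-\delta_k/2,\ c_k+\delta_k/2].
\]
These intervals are nested. Hence the \emph{shells}
\[
D_k(\omega):=I_{k-1}\setminus I_k,\qquad k=1,\dots,L,
\]
are pairwise disjoint. Set $\theta_\omega:=c_L$ and
\[
g_\omega(\theta):=2\mu\Big(\theta-\sum_{k=1}^L\omega_k\delta_k\,\phi\Big(\frac{\theta-c_{k-1}}{\delta_k}\Big)\Big).
\]
The $k$th bump vanishes outside $I_{k-1}$ and equals one on $I_k$. At every point, therefore, at most one bump has a nonzero derivative. It follows that $g_\omega'\in[\mu,3\mu]$ and that $g_\omega'$ is $\mu/(2\delta_L)$-Lipschitz. Also, $g_\omega(\theta_\omega)=0$ and $|\theta_\omega|<R$. Thus the identical costs $f_i'=g_\omega$ satisfy Assumptions~\ref{a.lip}--\ref{a.hess}.

We say that $(\omega,\omega')$ \emph{splits at} $k$ if the two words agree before position $k$, while $\omega_k=-1$ and $\omega_k'=1$. In this case,
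\begin{equation}\label{e.sep}
\theta_{\omega'}-\theta_\omega\ge2\delta_k-2\delta_k/11>\delta_k.
\end{equation}

\begin{lemma}\label{lem.splice}
If $(\omega,\omega')$ splits at $k$, there is a function $\hat g$ such that:
\begin{itemize}
\item[(i)] $\hat g=g_\omega$ outside $D_k(\omega)$, and $\hat g=g_{\omega'}$ outside $D_k(\omega')$;
\item[(ii)] $|\hat g-g_\omega|$ and $|\hat g-g_{\omega'}|$ are at most $5\mu\delta_k$;
\item[(iii)] if $0<|\cS|\le N/2$ and $\beta:=|\cS|/(N-|\cS|)$, the costs
\begin{equation}\label{e.spliced}
f_i'=\begin{cases}\hat g,&i\in\cS,\\ g_\omega-\beta(\hat g-g_\omega),&i\notin\cS\end{cases}
\end{equation}
satisfy Assumptions~\ref{a.lip}--\ref{a.hess}, and $F'=g_\omega$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Write $c:=c_{k-1}$ and $\delta:=\delta_k$, and set
\[
\hat g(\theta):=g_\omega(\theta)+\chi\Big(\frac{\theta-c}\delta+\frac12\Big)\big(g_{\omega'}(\theta)-g_\omega(\theta)\big).
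\]
The functions $g_\omega$ and $g_{\omega'}$ agree outside their common interval $I_{k-1}$. Their intervals $I_k$ lie, respectively, to the left and to the right of $J:=[c-\delta/2,c+\delta/2]$. This gives (i). Item (ii) follows from $|g_\omega-g_{\omega'}|\le4\mu\sum_{j\ge k}\delta_j<5\mu\delta$.

On $J$, we have $g_\omega'=2\mu$ and $g_{\omega'}-g_\omega=-4\mu\delta$. Since $\beta\le1$, each $f_i''$ is bounded by $10\mu$ and is $16\mu/\delta$-Lipschitz on $J$. On either side of $J$, $\hat g$ equals $g_\omega$ or $g_{\omega'}$. There, $f_i''$ is bounded by $5\mu$ and is $3\mu/(2\delta_L)$-Lipschitz. Each $f_i''$ is continuous, so the required bounds follow from $\ell\ge10\mu$ and $\delta_L\ge16\mu/M$. The choice of $\beta$ gives $F'=g_\omega$.
\end{IEEEproof}

\subsection{Reduction to an Isolated Agent}
The next lemma holds for time-dependent rules as well.

\begin{lemma}\label{lem.isolated}
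Suppose that \eqref{e.gain} holds for all $K\in\cK$ and all costs \eqref{e.spliced} when every agent starts at a given state $\bar s$. Then the isolated agent with gradient $\hat g$ and initial state $\bar s$ satisfies \eqref{e.gain} with the same $\Gamma$.
\end{lemma}
\begin{IEEEproof}
Fix $T$ and an error sequence $\hat w$, and let $\hat s,\hat x$ be the isolated solution. Take a sequence in $\cK$ with $\lambda_K\to0$, and sets $\cS$ as in \eqref{e.cheeger}. Assign the costs \eqref{e.spliced}, and let $w_i=\hat w$ on $\cS$ and $w_i=0$ elsewhere. Since $\sum_{j\ne i}a_{ij}<1$ and $\beta\le1$, all local variables up to time $T$ remain in a compact set independent of the network.

We show by induction that, along the sequence,
\[
e_t:=\frac1{|\cS|}\sum_{i\in\cS}|s_i^t-\hat s^t|\to0,\qquad t\le T.
\]
Clearly $e_0=0$. For each $\varepsilon>0$, uniform continuity gives $C_\varepsilon$ with $|\psi(s,s')|\le\varepsilon+C_\varepsilon|s-s'|$ on the compact set. Let $C$ bound $|\psi|$ there. Separating the edges within $\cS$ from those leaving it, we get
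\[
\frac1{|\cS|}\sum_{i\in\cS}|\eta_i^t|\le\varepsilon+2C_\varepsilon e_t+C\sqrt{2\lambda_K}.
\]
The left side thus tends to zero if $e_t\to0$. On $\cS$, the state $s_i^{t+1}$ is one fixed continuous function of $(s_i^t,\eta_i^t)$, and this function maps $(\hat s^t,0)$ to $\hat s^{t+1}$. Uniform continuity gives $e_{t+1}\to0$.

Consequently, $|\cS|^{-1}\sum_{i\in\cS}|x_i^t-\hat x^t|^2\to0$ for $t\le T$, and the same holds for the unperturbed solutions. Restrict the left side of \eqref{e.gain} to $\cS$, divide by $|\cS|^{1/2}$, and pass to the limit.
\end{IEEEproof}

\subsection{Rules That Reach an Equilibrium}
We prove Theorem~\ref{thm.lower}(a). Let $\cE$ be the set of pairs $(\omega,s)$ such that $s$ is an equilibrium of the isolated agent with gradient $g_\omega$. Apply (S1) to identical costs and identical initial states. It shows that every unperturbed solution of this agent converges to such an $s$. Each such $s$ is Lyapunov stable and satisfies $X(s)=\theta_\omega$. We say that $(\omega,s)$ \emph{probes level} $k$ if one of the $q$ points at which the gradient is evaluated at this equilibrium belongs to $D_k(\omega)$.

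Write $s\leadsto s'$ if $s'$ is in the closure of the set reachable from $s$ under $s^+=\Psi(s,0,g)$, with $g\in\R^q$ a free input. By continuity, this relation is transitive. Any such input sequence can be produced by gradient errors, whatever the cost.

\begin{lemma}\label{lem.probe}
Let $(\omega,s),(\omega',s')\in\cE$. If $(\omega,\omega')$ splits at $k$ and $s\leadsto s'$, then at least one of the two pairs probes level $k$.
\end{lemma}
\begin{IEEEproof}
Suppose that neither does. By Lemma~\ref{lem.splice}(i), all the gradients \eqref{e.spliced} agree with $g_\omega$ at the evaluation points of $s$. Hence $\one\otimes s$ is an equilibrium for these costs. By (S2) and Lemma~\ref{lem.isolated}, the isolated agent with gradient $\hat g$ and initial state $s$ satisfies
\begin{equation}\label{e.isolated}
\|\hat x-\theta_\omega\|_T\le\Gamma\|\hat w\|_T\qquad\text{for all }T.
\end{equation}

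Fix $\varepsilon>0$. Use finitely many errors to steer this agent close to $s'$. Afterwards, choose the errors so that it receives the values of $g_{\omega'}$. Then $\hat x^t\to\theta_{\omega'}$. By Lyapunov stability and continuity, the evaluation points stay as close as we wish to those of $s'$, at which $\hat g=g_{\omega'}$. If the steering is accurate enough, we therefore have $|\hat w^t|\le\varepsilon$ for all large $t$.

Dividing \eqref{e.isolated} by $\sqrt T$ and letting $T\to\infty$ gives $|\theta_{\omega'}-\theta_\omega|\le\Gamma\varepsilon$. For small $\varepsilon$, this contradicts \eqref{e.sep}.
\end{IEEEproof}

We now choose signs $\epsilon_1,\dots,\epsilon_L$ and nonempty sets $\cR_k\subset\cE$ with two properties:
\begin{itemize}
\item[(A)] Every pair in $\cR_k$ has a word beginning with $\epsilon_1,\dots,\epsilon_k$ and probes levels $1,\dots,k$.
\item[(B)] If $(\omega,s)\in\cR_k$, $(\omega',s')\in\cE$, $s\leadsto s'$, and $\omega'$ begins with $\epsilon_1,\dots,\epsilon_k$, then $(\omega',s')\in\cR_k$.
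\end{itemize}
Start from $\cR_0:=\cE$, and suppose that $\cR_{k-1}$ is given. From any of its states, convergence and (B) allow us to reach a pair in $\cR_{k-1}$ with either value of the $k$th sign. In particular, the pairs in $\cR_{k-1}$ with $\omega_k=-1$ form a nonempty set. If all of them probe level $k$, let $\cR_k$ be this set, and put $\epsilon_k:=-1$.

Otherwise, fix one such pair $(\omega,s)$ that does not probe level $k$. Put $\epsilon_k:=1$ and
\[
\cR_k:=\{(\omega',s')\in\cR_{k-1}\mid\omega_k'=1,\ s\leadsto s'\}.
\]
This set is nonempty. It satisfies (A) by Lemma~\ref{lem.probe}, and (B) by transitivity.

Any pair in $\cR_L$ has an evaluation point in each of $L$ disjoint shells. Hence $q\ge L$.\hfill\IEEEQED

\subsection{Time-Dependent Rules}\label{sec.tv}
We prove Theorem~\ref{thm.lower}(b). Let $x_\omega$ be the estimate of the unperturbed isolated agent with gradient $g_\omega$, started at the prescribed state. Then $x_\omega^t\to\theta_\omega$. By \eqref{e.sep}, and since there are finitely many words, we can fix $T$ such that
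\[
\|x_\omega-x_{\omega'}\|_T\ge\delta_k\sqrt{T+1}
\]
whenever $(\omega,\omega')$ splits at $k$. Let $Q_k(\omega)$ count the evaluations of the run $x_\omega$ that fall in $D_k(\omega)$ at times $0,\dots,T$.

Both runs are also runs with gradient $\hat g$, under errors $g_\omega-\hat g$ and $g_{\omega'}-\hat g$ at their respective evaluation points. Compare each with the unperturbed run for $\hat g$. Lemmas~\ref{lem.splice} and~\ref{lem.isolated} give
\[
\delta_k\sqrt{T+1}\le5\mu\delta_k\Gamma\big(\sqrt{Q_k(\omega)}+\sqrt{Q_k(\omega')}\big).
\]
So at least one of the two words satisfies
\begin{equation}\label{e.count}
(10\mu\Gamma)^2Q_k\ge T+1.
\end{equation}

For any prefix of length $k-1$, it follows that \eqref{e.count} holds either for all its extensions with $k$th sign $-1$, or for all those with $k$th sign $1$. Choosing the signs successively yields a word satisfying \eqref{e.count} for every $k$. Its shells are disjoint, so $\sum_kQ_k\le q(T+1)$. Summing \eqref{e.count} proves the claim.\hfill\IEEEQED

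\subsection{The Role of a Uniform Gap}
We prove Theorem~\ref{thm.iff}. A rule that is scalable under Assumptions~\ref{a.lip} and~\ref{a.conv} is scalable under Assumptions~\ref{a.lip}--\ref{a.hess} for all $M$ and $R$. If $\inf_{\cK}\lambda_K=0$, this contradicts Theorem~\ref{thm.lower}(a) for large $MR$.

Conversely, let $\lambda_0:=\inf_\cK\lambda_K>0$. Use \eqref{s.WE} with $K/2$ in place of $K$ and $\gamma:=\lambda_0/(40\kappa\ell)$. We follow the average-dispersion decomposition of~\cite{BNP}, keeping the constants independent of $N$. Let $\bar s$ be the nearest state to $s^0$ with $x=\one\theta\sr$ and $Kz=-2\gamma\Phi(\one\theta\sr)$. It is an equilibrium.

Set $a:=\sqrt N|x_{\rm m}-\theta\sr|$. Since $\gamma\le1/\ell$,
\[
a^+\le(1-\gamma\mu)a+\gamma\ell|x_\perp|+\gamma|w|.
\]
The dispersion dynamics are driven by $-\gamma(\Phi(x)-\Phi(\one\theta\sr)+w)_\perp$. For an eigenvalue $\lambda\in[\lambda_0/2,1/2)$ of $K/2$, the transfer function from this input to $x_\perp$ is
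\[
\frac{\zeta-1}{(\zeta-1)^2+\lambda(\zeta-1)+\lambda^2}.
\]
Its poles have modulus $(1-\lambda+\lambda^2)^{1/2}\le1-\lambda/4$, and its residues have modulus $1/\sqrt3$. Its gain is therefore at most $10/\lambda_0$. Hence
\begin{align*}
\|a\|_T&\le\kappa\|x_\perp\|_T+\|w\|_T/\mu+e,\\
\|x_\perp\|_T&\le\frac{\|a\|_T+\|x_\perp\|_T+\|w\|_T/\ell}{4\kappa}+e,
\end{align*}
where $e=C|s^0-\bar s|$ and $C$ is independent of $T$. These inequalities give $\|x_\perp\|_T\le\|w\|_T/\ell+5e/2$, and then
\[
\|x-\one\theta\sr\|_T\le3\|w\|_T/\mu+6\kappa e.
\]

For $w=0$, the sequence $x-\one\theta\sr$ is thus square summable, with norm $O(|s^0-\bar s|)$. The same holds for the error in $z_\perp$, because the linear dispersion dynamics are stable. Since $z_{\rm m}$ is constant, (S1) follows. At an equilibrium $e=0$, so (S2) holds with $\Gamma=3/\mu$.\hfill\IEEEQED

\section{Illustrative Example}
Take two agents with $a_{12}=\lambda/2$, where $\lambda\in(0,1)$, and costs $f_1(\theta)=-\theta^2/2$ and $f_2(\theta)=3\theta^2/2$. A number $1+v$ with $v>0$ is an eigenvalue of \eqref{s.WE} exactly when
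\[
(v-\gamma)(v+3\gamma)+(\lambda+\lambda^2/v)(v+\gamma)=0.
\]
If $\lambda\le\gamma/2$, the left side is negative at $v=\gamma/2$ and positive for large $v$. Every fixed stepsize therefore gives an eigenvalue above $1+\gamma/2$ once the link is weak enough.

For the cascade, take $\mu=1$, $\ell=3$, $M=0$ and any $R>0$, so that $n=0$. By Theorem~\ref{thm.cascade}, the same two-block rule converges for every $\lambda\in(0,1)$, with rate $1-\lambda^2/4$. Its $\ell_2$-gain from gradient errors stays bounded as $\lambda\to0$.

\section{Conclusions}
For identical, diffusively coupled agents and a condition number of at least ten, the assumptions of~\cite{BNP} admit a scalable rule only on families with a uniform spectral gap. Known bounds on the minimizer and on the variation of the second derivatives make a single rule scalable on all connected undirected networks. In the scalar case, we determined the order of the number of gradient evaluations that this requires. We have not determined the best gain $\Gamma$ or the optimal number of evaluations in higher dimension. We also leave open whether one continuous rule can be exponentially ISS on every network under Assumptions~\ref{a.lip} and~\ref{a.conv} alone, if all its ISS constants may depend on the network.

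\end{document}
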